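# AN EQUIVALENCE THEOREM FOR RUNGE–KUTTA SAMPLING METHODS FOR DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many high-order solvers for stochastic differential equations are available, but their guarantees for diffusion models have been proved one solver at a time. This paper treats explicit stochastic Runge–Kutta solvers as a class. We show that weak order $p$, an asymptotic condition with unspecified constants, implies a Kullback–Leibler (KL) discretization error of $\tilde O((d/N)^{2p})$ after $N$ steps in dimension $d$. No smoothness of the data is needed, and the exponent of $N$ is exact for every solver. We also determine which linear samplers, including multistep ones, tolerate score errors that are small only in $L^2$. The criterion is linear-algebraic, and a sampler that violates it can be driven to total variation (TV) error near one by arbitrarily small score errors. Together these results give an analogue of the Lax equivalence theorem for diffusion samplers. In particular, Rößler's SRA1 reaches KL divergence $\tilde O(\epsilon^2)$ in $\tilde O(d/\sqrt\epsilon)$ steps, stochastic Heun is unstable, and an explicit four-stage solver needs only $\tilde O(d/\epsilon^{1/3})$ steps.

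## 1 INTRODUCTION

A diffusion model generates a sample by discretizing a reverse-time stochastic differential equation (SDE) whose drift is a learned score (Anderson, 1982; Song et al., 2021). Each score evaluation is expensive, so the choice of solver matters. The standard theory asks for guarantees that hold for nonsmooth data and for score estimates that are accurate only in $L^2$.

First-order solvers are well understood in this setting. After the polynomial bounds of Chen et al. (2023a;b), Benton et al. (2024) proved that $\tilde O(d/\epsilon^2)$ steps give KL divergence $\tilde O(\epsilon^2)$. Li & Yan (2025) and Jain & Zhang (2025) reduced the count to $\tilde O(d/\epsilon)$, in TV and KL respectively. Specially designed second-order schemes achieve $\tilde O(d^{5/4}/\sqrt\epsilon)$ at high accuracy (Li & Cai, 2024) and $\tilde O(d/\sqrt\epsilon)$ (Jain & Yin, 2026). Other high-order analyses assume Jacobian accuracy or further regularity (Li et al., 2025; Pfarr et al., 2026). Algorithms with rejection steps attain polylogarithmic dependence on $1/\epsilon$ (Chen et al., 2026a), and even $\tilde O(\sqrt d)$ queries (Chen et al., 2026b). Those results do not describe the behavior of a given SDE solver.

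Our starting point is the analysis of SDE-DPM-2 (Lu et al., 2022) and RK-2 by Anonymous (n.d.). That paper tabulates the weak, strong and KL orders of several solvers, and leaves the KL entries for the methods of Rößler (2010) blank. It observes that the usual path-space argument appears stuck at KL order one for such methods, and that measured errors decay faster than its bounds. Its analysis also requires accurate derivatives of the score. This raises two questions. What determines the KL order of a solver? For which solvers is $L^2$ accuracy enough?

For smooth coefficients in fixed dimension, weak order is known to transfer to TV distance (Bally & Talay, 1996; Bally & Rey, 2016). Altschuler & Chewi (2024) obtain KL bounds from weak and strong local errors together with regularity of the kernels. We need no strong-order condition and no regularity of the data.

**Our Contributions**

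1. Every solver of weak order $p$ has KL discretization error $\tilde O((d/N)^{2p})$ (Theorem 3.1). Its KL order is exactly twice its weak order (Theorem 3.2).
2. A linear sampler is stable under $L^2$ score errors if and only if its coefficients admit no *resonance* (Theorem 3.3). Hence weak order and absence of resonance are together necessary and sufficient for convergence at order $p$ (Corollary 3.4).
3. We classify several standard solvers and give a stable solver with KL discretization error $\tilde O((d/N)^6)$. To our knowledge, the best previous bound for an explicit linear scheme under $L^2$ accuracy alone is $\tilde O((d/N)^4)$.

Section 2 defines the solvers, Section 3 states the results, and Section 4 outlines the main proof. Section 5 treats particular solvers and Section 6 concludes. Complete proofs are in the appendices.

## 2 PRELIMINARY

### 2.1 Forward Process

Let $X\sim\mu$ be the data in $\mathbb R^d$, and let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. We write $p_\tau$ for the law and density of $X+\sqrt\tau Z$, and set

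$$s_\tau=\nabla\log p_\tau,\qquad H_\tau=\nabla s_\tau,\qquad I(\tau)=\mathbb E_{p_\tau}|s_\tau|^2 .$$

This is the variance exploding (VE) process. The variance preserving (VP) process has the law of $e^{-t}(X+\sqrt\tau Z)$ with $\tau=e^{2t}-1$. Rescaling preserves KL and TV, so we use VE coordinates for both.

### 2.2 Backward Process

Started from $p_{\tau_0}$, the solution of $\mathrm dy_t=s_{\tau_0-t}(y_t)\,\mathrm dt+\mathrm dw_t$ has law $p_{\tau_0-t}$. We stop at a level $\delta>0$ and use the grid

$$\tau_k=\tau_0(1-h)^k,\qquad \tau_N=\delta,\qquad\text{so that } h\le N^{-1}\log(\tau_0/\delta).$$

The sampler has law $\hat q_k$ after $k$ steps. Its initial law $\hat q_0$ is either $p_{\tau_0}$ or $\mathcal N(0,vI_d)$ with $\tau_0\le v\le\tau_0+1$. By convexity, $\mathrm{KL}(p_{\tau_0}\|\hat q_0)\le(\mathbb E|X|^2+d)/(2\tau_0)$.

### 2.3 Discretization of Backward Process

For a step that starts at level $\tau$, divide space by $\sqrt\tau$ and put $\eta=\sqrt h$. In these *local units* the step goes from level $1$ to level $1-\eta^2$.

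**Definition 2.1 (Solver).** A solver draws independent standard Gaussian vectors $\xi=(\xi_1,\dots,\xi_r)$ and maps $y$ to $U=U_\star$, where $\star=m+1$, through

$$U_i=(1+\eta^2\alpha_i)\,y+\eta^2\sum_{j<i}A_{ij}\,s_{1-\eta^2c_j}(U_j)+\eta B_i\xi,\qquad 1\le i\le m+1. \tag{1}$$

Here $B_i\xi=\sum_lB_{il}\xi_l$. The scalars $\alpha_i,A_{ij},B_{il},c_j$ depend only on $(\eta,\tau)$. For a constant $K\ge\max(2,m,r)$ we require the following.

- They are continuous in $\tau$, holomorphic in $|\eta|<1/K$, real for real $\eta$, and bounded by $K$.
- The output noise $b=|B_\star|$ is at least $1/K$ for real $\eta$.
- $|\alpha_i|\le Ka$, where $a=0$ if all $\alpha_i$ vanish identically, and $a=\min(1,\sqrt\tau)$ otherwise.

Runge–Kutta methods for the VE-SDE and exponential Runge–Kutta methods for the VP-SDE have $\alpha\equiv0$. Plain Runge–Kutta methods for the VP-SDE are also covered (Appendix A.1). In practice, query $j$ of step $k$ is made at a level $\tau_{kj}$ and is answered by an estimate $\hat s_{kj}$.

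With exact scores and $y\sim p_1$, define the local error as the signed measure

$$\mathcal E_\eta=\operatorname{law}(U)-p_{1-\eta^2}.$$

**Definition 2.2 (Weak order).** Let $2p$ be a nonnegative integer. A solver has weak order $p$ if $\mathcal E_\eta(f)=O(\eta^{2p+2})$ as $\eta\downarrow0$, for every dimension, compactly supported $\mu$, level $\tau$ and $f\in C_b^\infty$. The implied constant may depend on all of these.

The classical local conditions for weak order $p$ imply this, by averaging over $y$. Our condition is weaker because it involves only marginals.

Finally, let

$$\Gamma=\max_{\text{steps}}\ \inf\{\|V\|_{\rm op}:A=BV\}.$$

This measures how far the noise must move to cancel a score error. If every stage other than $U_1=y$, and the output, receives fresh noise of variance comparable to $h$, then $\Gamma=O(1)$. When the scores are exact we set $\Gamma=0$, whatever the solver.

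## 3 MAIN RESULTS

### 3.1 Result on the KL Order

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $K$ and $p$.

**Assumption 1.** *Either $\alpha\equiv0$ and $\mathbb E|X|^2<\infty$, in which case $D=d$, or $|X|\le R$ almost surely, in which case $D=d+R^2$.*

**Assumption 2.** *The estimates are measurable and satisfy*

$$\sum_{k<N}h\tau_k\sum_{j\le m}\mathbb E_{p_{\tau_{kj}}}|\hat s_{kj}-s_{\tau_{kj}}|^2\le\epsilon_{\rm sc}^2 .$$

**Assumption 3 (for KL only).** *There is a number $\mathsf M$ with $\mathbb E|X|^4\le\mathsf M^4$ and $\tau_{kj}|\hat s_{kj}(x)|\le|x|+\mathsf M$ for all $k,j,x$.*

**Remark.** Assumption 2 is the usual integrated score-matching error. The true score satisfies the growth bound in Assumption 3 (Lemma B.1), so enforcing it by projection can only reduce the error. When Assumption 3 is not imposed, put $\mathsf M=0$ below.

**Theorem 3.1.** *Let a solver have weak order $p\ge1$, let $\Gamma<\infty$, and suppose Assumptions 1 and 2 hold. Put*

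$$\Theta=2+D+\mathsf M+\Gamma+\tau_0+\delta^{-1}+h^{-1},\qquad L=\lceil C_0\log\Theta\rceil,$$

*where $C_0=C_0(K,p)$ is sufficiently large. If $L^9Dh\le c$, then $2\,\mathrm{TV}(p_\delta,\hat q_N)^2\le\mathcal B$, where*

$$\mathcal B=\mathrm{KL}(p_{\tau_0}\|\hat q_0)+C\,\Gamma^2\epsilon_{\rm sc}^2+C\,L^{14}(L^6Dh)^{2p}.$$

*If Assumption 3 also holds, then $\mathrm{KL}(p_\delta\|\hat q_N)\le\mathcal B$.*

**Remark.** The three terms are the initial error, the score error and the discretization error. For $\epsilon\in(0,1)$, taking $\tau_0=(\mathbb E|X|^2+d)/\epsilon^2$ and $N=\tilde O(D/\epsilon^{1/p})$ gives $\mathcal B=O(\epsilon^2+\Gamma^2\epsilon_{\rm sc}^2)$. The step count is linear in $D$ at every order. For comparison, Theorem 3.1 of Jain & Yin (2026) gives the discretization term $\tilde O(d^4/N^4)$ for one antithetic scheme. That theorem needs only a second moment for KL and has fewer logarithms.

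The exponent cannot be improved for any solver.

**Theorem 3.2.** *Suppose a solver does not have weak order $p+\frac12$. Then there are a compactly supported $\mu$, levels $\tau_0>\delta>0$ and a number $c'>0$ such that, with exact scores and $\hat q_0=p_{\tau_0}$,*

$$\mathrm{KL}(p_\delta\|\hat q_N)\ge2\,\mathrm{TV}(p_\delta,\hat q_N)^2\ge c'N^{-2p}\quad\text{for all large }N.$$

### 3.2 Result on Stability

Unrolling all steps of a solver, or of a multistep method such as SDE-DPM-2, gives a *linear sampler*

$$U_i=\sum_{j<i}\mathbf A_{ij}\,\hat s_j(U_j)+\mathbf B_i\xi,\qquad1\le i\le n+1. \tag{2}$$

The output is $U_{n+1}$. The vector $\xi$ now collects the initial point and all noises; we use only that it has a bounded density and a finite second moment. Each query $j$ has its own estimate $\hat s_j$ of the score $s^{(j)}$ at some positive level. We delete unused queries, so every column of $\mathbf A$ is nonzero.

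A *resonance* is a nonzero $\omega\in\mathbb R^{n+1}$, with last nonzero entry $\omega_i$, such that

$$\omega^\top\mathbf B=0,\qquad\text{and}\qquad(\omega^\top\mathbf A)_j\ne0\ \text{ for every } j<i\text{ with }\omega_j\ne0 .$$

Thus a resonance is a noise-free linear relation in which each earlier point that appears is accompanied by its own score.

**Theorem 3.3.** *Fix a linear sampler, $\delta>0$, and any $\mu$ with finite second moment.*

*(a) If there is no resonance, the output law converges in TV to the exact-score output law as the $L^2$ score errors tend to zero.*

*(b) If there is a resonance, then for every $\epsilon>0$ there are smooth estimates, with $L^2$ errors at most $\epsilon$, whose output law $\hat q$ satisfies $\mathrm{TV}(p_\delta,\hat q)\ge1-\epsilon$.*

Start from $\hat q_0=p_{\tau_0}$ and let $\mathrm{Err}_N=\lim_{\epsilon_{\rm sc}\downarrow0}\sup\mathrm{TV}(p_\delta,\hat q_N)$, where the supremum is over estimates satisfying Assumption 2. We obtain an analogue of the theorem of Lax & Richtmyer (1956).

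**Corollary 3.4 (Equivalence).** *For a solver and an order $p\ge1$, the following are equivalent.*

1. *For every compactly supported $\mu$ and all $\tau_0>\delta>0$, $\mathrm{Err}_N=\tilde O(N^{-p})$, with constants that may depend on $\mu,\tau_0,\delta$.*
2. *The solver has weak order $p$, and for all $\tau_0>\delta>0$ its $N$-step sampler has no resonance when $N$ is large.*

*In that case $\mathrm{Err}_N=\tilde O((D/N)^p)$ for those $N$, uniformly over data satisfying Assumption 1.*

*Proof.* By Theorem 3.3, $\mathrm{Err}_N$ equals $1$ if there is a resonance and equals the exact-score error otherwise. Apply Theorem 3.1 with order $p$ and Theorem 3.2 with order $p-\frac12$. ∎

## 4 PROOF SKETCH

The proof of Theorem 3.1 never computes a high-order error term. We show that the local error is almost a polynomial in $\eta$, up to a critical step size of about $1/D$. A first-order estimate bounds that polynomial on the whole interval. Weak order makes it vanish to high order at zero, so it is very small at shorter steps.

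We use local units and set

$$\eta_0=\frac{c}{L\sqrt D},\qquad h_0=\eta_0^2,\qquad\mathcal W=[e^{-C_1h_0},e^{C_1h_0}],\qquad J=I(e^{-C_1h_0})-I(e^{C_1h_0}).$$

The constant $C_1$ is large enough that $\mathcal W$ contains $1-\eta^2$, $1-\eta^2c_j$ and $1+\eta^2|B_i|^2$ for all $\eta\le\eta_0$. We write $\|\cdot\|$ for the total variation norm of a signed measure. The relation $\nu\preceq\nu'$ means that $\nu(E)\le C\nu'(E)+Ce^{-L}$ for every measurable $E$.

### 4.1 The Local Error

**Lemma 4.1.** *There are finite signed measures $\ell_n$ such that, for all integers $M\ge1$ and all $0<\eta<1/K$,*

$$\Big\|\mathcal E_\eta-\sum_{n<M}\eta^n\ell_n\Big\|\le(CM\sqrt D\,\eta)^M. \tag{3}$$

*If the solver has weak order $p$, then $\ell_n=0$ for $n<2p+2$.*

For $M=L$ and $\eta\le\eta_0$, the right side is at most $e^{-L}$. Low-degree approximation and Cauchy estimates along the probability flow were used by Gatmiry et al. (2026) and Chen et al. (2026b). Here we expand the output law of an arbitrary solver.

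**Lemma 4.2.** *Let the solver have weak order at least $1$, and let $0<\eta\le\eta_0$. There is a random pair $(Y,\Delta)$ with $\operatorname{law}(Y)\preceq p_1$, $0\le\Delta\le C/\eta_0$ and $\mathbb E\Delta^2\le C(1+J)$ such that, for all $\varphi\in C_b^1$,*

$$|\mathcal E_\eta(\varphi)|\le h_0\,\mathbb E\big[\Delta|\nabla\varphi(Y)|\big]+Ce^{-L/2}\big(\|\varphi\|_\infty+\|\nabla\varphi\|_\infty\big).$$

As in Benton et al. (2024), the linear dependence on dimension will come from summing the Fisher information decrements $J$.

### 4.2 KL Divergence Decomposition

Let $\Phi(x)=2\log\cosh(x/2)$. This function is even and convex, and

$$0\le\Phi(x)\le|x|,\qquad x+\Phi(x)=2\log\frac{1+e^x}2,\qquad xz\le\Phi(x)+2z^2\quad(|z|\le1). \tag{4}$$

The last inequality holds because the convex conjugate of $\Phi$ is $(1+z)\log(1+z)+(1-z)\log(1-z)$.

**Proposition 4.3.** *Under the hypotheses of Theorem 3.1, let $f,\bar f$ be measurable and bounded in absolute value by $S$. Then, for $\eta=\sqrt h$,*

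$$|\mathcal E_\eta(f)|\le\mathbb E\,\Phi\big(f(U)-\bar f(y)\big)+CL^{13}(L^6Dh)^{2p}\,h(1+J)+CL^2h^{-1/2}e^{-L/2}S .$$

Let $Q$ and $\hat Q$ be the one-step kernels with exact and estimated scores. Let $e_j$ be the error of estimate $j$ in local units.

**Lemma 4.4.** *For $\eta\le\eta_0$ there is a kernel $Q^\circ$ such that, for $y\sim p_1$,*

$$\mathbb E\,\mathrm{TV}(Q_y,Q^\circ_y)\le Ce^{-L},\qquad\mathbb E\,\mathrm{KL}(Q_y^\circ\|\hat Q_y)\le C\Gamma^2h\sum_j\mathbb E_{p_{1-hc_j}}|e_j|^2 .$$

We combine these statements through the variational formula for KL. At each step, the gap in Jensen's inequality absorbs the $\Phi$ term in Proposition 4.3. This replaces the comparison of path measures.

## 5 DISCUSSION OF PARTICULAR SOLVERS

Table 1 lists some consequences, which are verified in Appendix A.2. Every solver marked stable has $\Gamma=O(1)$.

| Solver | Weak order used | KL discretization error, up to logarithms | Stable under $L^2$ errors |
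|---|---|---|---|
| Euler–Maruyama, exponential integrator | 1 | $(D/N)^2$ | yes |
| Update of Wu et al. (2024) | 1 | $(d/N)^2$ | yes |
| RK-2 with noiseless predictor | 1 | $(D/N)^2$ | no |
| Stochastic Heun | 2 | $(D/N)^4$ | no |
| SRA1 | 2 | $(D/N)^4$ | yes |
| SRA3 | 2 | $(D/N)^4$ | no |
| Scheme (5) | 3 | $(d/N)^6$ | yes |

Table 1: Discretization error with exact scores, and stability.

On our grid, the second row improves the step count of Wu et al. (2024) from $\tilde O(d^{3/2}/\epsilon)$ to $\tilde O(d/\epsilon)$.

Anonymous (n.d.) attributes the weaker bound for RK-2 to its discretization of the linear drift. This is not an obstacle to high order: SRA1 for the VP-SDE also discretizes that term, and it has KL order at least four on bounded data. The defect of RK-2 is its noiseless predictor, which lowers the weak order and creates a resonance. SDE-DPM-2 has no resonance, because each of its points receives fresh noise.

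Now consider the following step in local units:

$$\begin{aligned}
U_2&=y+\tfrac h3s_1(y)+\sqrt h\,\zeta_2,\\
U_i&=y+\tfrac{2h}3s_{1-h/3}(U_2)+\sqrt h\,\zeta_i\qquad(i=3,4),\\
U&=y+\tfrac h4s_1(y)+\tfrac{3h}8\big(s_{1-2h/3}(U_3)+s_{1-2h/3}(U_4)\big)+\sqrt h\,\zeta_5 .
\end{aligned} \tag{5}$$

The noises are jointly Gaussian and centered, with

$$\operatorname{Cov}(\zeta_2,\zeta_3,\zeta_4,\zeta_5)=\frac1{27}\begin{pmatrix}9&9&9&9\\9&18&14&18\\9&14&18&18\\9&18&18&27\end{pmatrix}\otimes I_d .$$

This solver has weak order three, $\alpha\equiv0$ and $\Gamma=O(1)$. Theorem 3.1 therefore gives the following.

**Corollary 5.1.** *Under Assumptions 2 and 3, scheme (5) attains $\mathrm{KL}(p_\delta\|\hat q_N)=O(\epsilon^2+\epsilon_{\rm sc}^2)$ with $\tilde O(d/\epsilon^{1/3})$ score evaluations.*

## 6 CONCLUSION AND DISCUSSION

Two properties of its coefficients decide whether an explicit stochastic Runge–Kutta solver converges as a diffusion sampler. Weak order fixes the KL order, and absence of resonance decides whether $L^2$ score accuracy suffices.

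Several questions remain. We prove that the exponent of $N$ is sharp, but not the exponent of $d$, and we have not optimized the logarithms. The rate theorem covers one-step solvers, whereas the stability theorem also covers multistep methods. Theorem 3.3(a) is qualitative: our explicit bound on the effect of score errors requires $\Gamma<\infty$.

## REFERENCES

J. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Processes and their Applications*, 12, 1982.

Anonymous. The convergence of second-order sampling methods for diffusion models. Manuscript under double-blind review, n.d.

V. Bally and C. Rey. Approximation of Markov semigroups in total variation distance. *Electronic Journal of Probability*, 21, 2016.

V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations I. *Probability Theory and Related Fields*, 104, 1996.

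J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.

H. Chen, H. Lee, and J. Lu. Improved analysis of score-based generative modeling. *ICML*, 2023a.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023b.

K. Debrabant. Runge–Kutta methods for third order weak approximation of SDEs with multidimensional additive noise. *BIT Numerical Mathematics*, 50, 2010.

K. Gatmiry, S. Chen, and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

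N. Jain and Z. Yin. Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754, 2026.

N. Jain and T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. Preprint, 2025.

A. Laurent and G. Vilmart. Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Mathematics of Computation*, 89, 2020.

P. D. Lax and R. D. Richtmyer. Survey of the stability of linear finite difference equations. *Communications on Pure and Applied Mathematics*, 9, 1956.

G. Li and C. Cai. Provable acceleration for diffusion models under minimal assumptions. arXiv:2410.23285, 2024.

G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. *ICLR*, 2025.

G. Li, Y. Wei, Y. Chi, and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.

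G. Li, Y. Zhou, Y. Wei, and Y. Chen. Faster diffusion models via higher-order approximation. arXiv:2506.24042, 2025.

C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li, and J. Zhu. DPM-Solver++: Fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095, 2022.

E. Pfarr, R. Timofte, and F. Werner. Stochastic sampling for generative diffusion models: From Euler–Maruyama to higher-order schemes. arXiv:2601.18425, 2026.

A. Rößler. Runge–Kutta methods for the strong approximation of solutions of stochastic differential equations. *SIAM Journal on Numerical Analysis*, 48, 2010.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

Y. Wu, Y. Chen, and Y. Wei. Stochastic Runge–Kutta methods: Provable acceleration of diffusion models. arXiv:2410.04760, 2024.

## A COMPARISON OF SOLVERS

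### A.1 Solvers for the VP-SDE

Apply a constant tableau $(A^0,B^0,c^0)$ to $\mathrm dx=(x+2s^{\rm VP})\,\mathrm dt+\sqrt2\,\mathrm dw$. Pad $A^0$ with a zero column to make it square. Put $\vartheta=\tau/(1+\tau)$. The time step is $t_*=-\frac12\log(1-\vartheta\eta^2)$.

Let $E=\operatorname{diag}(e^{-c_i^0t_*})$, with $c^0_\star=1$, and let $P=E(I-t_*A^0)^{-1}$. Solving for the linear terms and passing to local units gives (1) with

$$1+\eta^2\alpha_i=(P\mathbf 1)_i,\qquad\eta^2A=\frac{2t_*}\vartheta PA^0E,\qquad\eta B=\sqrt{\frac{2t_*}\vartheta}\,PB^0,\qquad\eta^2c_j=\frac{1-e^{-2c_j^0t_*}}\vartheta .$$

The function $2t_*/(\vartheta\eta^2)$ is holomorphic and close to $1$ for small $\eta$, uniformly in $\vartheta$. Also $|\alpha_i|\le C\vartheta\le C\min(1,\sqrt\tau)$. Hence Definition 2.1 holds. If $A^0=B^0V^0$ for some $V^0$, then $\Gamma=O(1)$.

### A.2 Verification of Table 1

**Weak order.** Consider a constant tableau with $c_i=\sum_jA_{ij}$, weights $w_j=A_{\star j}$ and noise covariance $\Sigma=BB^\top$, where $\Sigma_{\star\star}=1$. We use the standard tree expansion for additive noise (Debrabant, 2010; Laurent & Vilmart, 2020).

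Taylor's formula and Wick's formula index the terms of $\mathbb Ef(U)$ by rooted trees with additional links. The root stands for $f$, the other nodes stand for the drift, and a link pairs two noises. The power of $h$ is the number of drift nodes plus the number of links. The coefficient is a sum over stage labels, with the root labelled $\star$, of a factor $A_{ij}$ per edge and $\Sigma_{ij}$ per link. For the exact SDE the labels are times in $[0,1]$, and these factors become $\mathbf 1_{t_j<t_i}\,\mathrm dt_j$ and $\min(t_i,t_j)$.

Order one thus requires $\sum w_i=1$. This also covers the exponential integrator and the update of Wu et al. (2024), whose coefficients satisfy it up to $O(h)$. Order two requires in addition

$$\sum w_ic_i=\sum w_i\Sigma_{ii}=\sum w_i\Sigma_{i\star}=\tfrac12 .$$

The following methods satisfy these conditions.

- Heun has $w=(\frac12,\frac12)$ and $c_2=\Sigma_{22}=\Sigma_{2\star}=1$.
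- SRA1 has $w=(\frac13,\frac23)$ and $c_2=\Sigma_{22}=\Sigma_{2\star}=\frac34$.
- SRA3 has $w=(\frac16,\frac16,\frac23)$, $c=(0,1,\frac12)$, $\Sigma_{22}=0$ and $\Sigma_{33}=\Sigma_{3\star}=\frac34$.

RK-2 has $\Sigma_{2\star}=0$. For point-mass data its one-step variance is then wrong at order $h^2$, so its weak order is exactly one.

In (5), $\Sigma_{ii}=\Sigma_{i\star}=c_i$. A link from a drift node to itself or to the root therefore contributes the same factor as an extra leaf, both for the scheme and for the SDE. Up to order three, such terms reduce to the deterministic conditions

$$\sum w_i=1,\qquad\sum w_ic_i=\tfrac12,\qquad\sum w_ic_i^2=\tfrac13,\qquad\sum w_iA_{ij}c_j=\tfrac16,$$

which hold. The only other terms have two drift nodes joined by a link. These nodes are either siblings or parent and child, and the exact coefficients are $\frac13$ and $\frac16$. For the scheme,

$$\sum w_iw_j\Sigma_{ij}=\tfrac9{64}\big(\tfrac43+\tfrac{28}{27}\big)=\tfrac13,\qquad\sum w_iA_{ij}\Sigma_{ij}=\tfrac34\cdot\tfrac23\cdot\tfrac13=\tfrac16 .$$

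So (5) has weak order three.

**Stability.** For the solvers marked stable, the noise covariance at $\eta=0$ is positive definite once the stage $U_1=y$, if present, is omitted. For (5), the conditional covariance of $(\zeta_3,\zeta_4)$ given $(\zeta_2,\zeta_5)$ has diagonal entries $\frac16$ and off-diagonal entries $\frac1{54}$. The first row of $A$ is zero, so $\Gamma=O(1)$. The unrolled matrix $\mathbf B$ has full row rank, so there is no resonance. The same rank argument applies to SDE-DPM-2.

Write $\hat F_j$ for the estimated drift at stage $j$ and $t_*$ for the time step. RK-2 and SRA3 satisfy $U_2-U_1=t_*\hat F_1(U_1)$. Heun satisfies $U_\star-U_2=\frac{t_*}2(\hat F_2(U_2)-\hat F_1(U_1))$. Each relation gives a resonance.

For these three methods, take the resonance in the last step. The queries of that step have distinct levels, and only its first level is also used earlier. The measurable construction in Appendix C.3 then works with a single estimate per noise level.

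## B USEFUL LEMMAS

Let $\langle\cdot\rangle_x$ denote expectation over $Z$ given $X+\sqrt\tau Z=x$. Let $\|\cdot\|_*$ be the trace norm. Dot products of complex vectors are bilinear.

**Lemma B.1.** *For every $\mu$ and $\tau>0$:*

1. *$\mathbb E_{p_\tau}|\partial_\tau s_\tau|^2\le Cd^2/\tau^3$ and $\mathbb E_{p_\tau}|H_\tau s_\tau|^2\le Cd^3/\tau^3$.*
2. *$I(\tau)\le d/\tau$ and $-I'(\tau)=\mathbb E_{p_\tau}\|H_\tau\|_F^2$.*
3. *If $y\sim p_1$ and $y'=y+\sigma\zeta$ with $\zeta$ an independent standard Gaussian, then $\mathbb E|s_{1+\sigma^2}(y')-s_1(y)|^2=I(1)-I(1+\sigma^2)$.*
4. *If $\mathbb E|X|^2\le\mathsf M^2$, then $\tau|s_\tau(x)|\le|x|+\mathsf M$ and $\|H_\tau(x)\|_{\rm op}\le\tau^{-1}+\tau^{-2}(|x|+\mathsf M)^2$.*

*Proof.* Differentiating the Gaussian convolution gives the following formulas, with covariances taken under the posterior:

$$s_\tau=-\tau^{-1/2}\langle Z\rangle,\qquad H_\tau=\tau^{-1}(\operatorname{Cov}Z-I_d),\qquad\partial_\tau s_\tau=\tau^{-3/2}\big(\langle Z\rangle-\tfrac12\operatorname{Cov}(Z,|Z|^2-d)\big). \tag{6}$$

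Part 1 follows from Hölder's inequality, Gaussian moments and $\mathbb E(|Z|^2-d)^4\le Cd^2$. Part 2 consists of Jensen's inequality and the classical dissipation identity for Fisher information. Part 3 follows from $s_{1+\sigma^2}(y')=\mathbb E[s_1(y)\mid y']$. For part 4, the posterior weight decreases in $|x-X|$. Chebyshev's association inequality therefore gives $\langle|x-X|^2\rangle_x\le\mathbb E_\mu|x-X|^2\le(|x|+\mathsf M)^2$. ∎

From now on we use local units, so $y=X+Z$ and $a|X|\le\sqrt D$. Define $|z|_\xi=|z|+\sum_l|\xi_l\cdot z|$ and

$$\rho(y,\xi)=\sqrt d+|\xi|+a|y|_\xi+\inf\big\{t>0:\langle e^{|Z|_\xi^2/t^2}\rangle_y\le2\big\}.$$

**Lemma B.2.** *If $y\sim p_1$ and $\xi$ is an independent standard Gaussian, then $\mathbb P(\rho>Ct\sqrt D)\le e^{-t}$ for $t\ge1$. Consequently $\mathbb E\rho^M\le(CM\sqrt D)^M$.*

*Proof.* Given $\xi$, the vector $Z$ is standard Gaussian. Hence $\mathbb E_y\langle e^{|Z|_\xi^2/t_0^2}\rangle_y\le2$ for $t_0=C(\sqrt d+|\xi|)$. For $k\ge1$, the posterior expectation is at most $2^k$ with probability at least $1-2^{1-k}$. On that event, Jensen's inequality bounds the infimum in $\rho$ by $t_0\sqrt k$.

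Take $k=Ct$. Outside an event of probability $e^{-t}/2$, Gaussian tail bounds give $|\xi|\le C\sqrt{dt}$, $a|y|\le C\sqrt{Dt}$ and $|y|_\xi\le C|y|\sqrt t$. These bounds prove the claim. ∎

Fix $\rho_0=CL\sqrt D$ so that the event $\mathcal G=\{\rho(y,\xi)\le\rho_0\}$ has probability at least $1-e^{-L}$. The product $\eta_0\rho_0$ is a constant that we may take as small as needed.

**Lemma B.3.** *There are small constants $\kappa,c_1>0$ with the following properties. Fix $(u,\xi)$ and a number $\rho\ge\rho(u,\xi)$. Call $w\in\mathbb C^d$ admissible if $w=\sum_l\theta_l\xi_l+v$ with $|\theta_l|,|v|\le\kappa/\rho$.*

*(a) If $w$ is admissible and $\tau\in\mathbb C$ satisfies $|\tau-1|\le\kappa/\rho^2$, then*

$$\Big|\frac{p_\tau(u+w)}{p_1(u)}-1\Big|\le\frac12,\qquad|s_\tau(u+w)|_\xi\le C\rho,\qquad\|H_\tau(u+w)\|_*\le C\rho^2 .$$

*If $w$ is also real, then $\rho(u+w,\xi)\le C\rho$.*

*(b) Let $\eta\in\mathbb C$ with $|\eta|\le c_1/\rho$. Run (1) from $y=u+\sum_l\theta_l\xi_l+v$ with noise $\xi'$, where $|\theta_l|\le Kc_1/\rho$, $|v|\le c_1/\rho$ and $|\xi'-\xi|\le1$. Write*

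$$U_i=y+\eta B_i\xi'+\eta^2G_i(y,\xi').$$

*Then every $U_i-u$ is admissible and, with $C$ independent of $c_1$,*

$$|G_i|_\xi\le C\rho,\qquad\|\partial_yG_i\|_*\le C\rho^2,\qquad\|\partial_{\xi'}G_i\|_*\le C|\eta|\rho^2 .$$

*Proof.* (a) We have

$$\frac{p_\tau(u+w)}{p_1(u)}=\tau^{-d/2}\langle e^\Psi\rangle_u,\qquad\Psi=\frac{|Z|^2}2-\frac{(Z+w)\cdot(Z+w)}{2\tau}.$$

Admissibility gives $|w|\le C\kappa$, $|w|_\xi\le C\rho$ and $|Z\cdot w|\le\kappa|Z|_\xi/\rho$. Hence $|\Psi|\le C\kappa(1+|Z|_\xi^2/\rho^2)$. Jensen's inequality gives $\langle|e^\Psi-1|\rangle_u\le(2e)^{C\kappa}-1$. Since $d\le\rho^2$, we also have $|\tau^{-d/2}-1|\le C\kappa$. This proves the first bound.

Under the normalized complex weight $e^\Psi$, the score is $-\tau^{-1}$ times the mean of $Z+w$. Its Jacobian is $-\tau^{-1}I_d+\tau^{-2}\operatorname{Cov}Z$. Cauchy–Schwarz gives $\langle|Z|_\xi^k|e^\Psi|\rangle_u\le C\rho^k$ for $k\le2$, which proves the next two bounds.

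For real $w$ and $\tau=1$, the posterior at $u+w$ is the law of $Z+w$ under this weight. Cauchy–Schwarz gives $\langle e^{|Z|_\xi^2/(C\rho^2)}\rangle_{u+w}\le C$. After enlarging the denominator, Jensen's inequality reduces the bound to $2$.

(b) Use induction on $i$, with $G_i=\alpha_iy+\sum_{j<i}A_{ij}s_{1-\eta^2c_j}(U_j)$. Part (a) and $|\alpha_i|\le Ka$ give $|G_i|_\xi\le C\rho$. In

$$U_i-u=\sum_l(\theta_l+\eta B_{il})\xi_l+\big[v+\eta B_i(\xi'-\xi)+\eta^2G_i\big],$$

the coefficients and the bracket have size at most $Cc_1/\rho$. So $U_i-u$ is admissible for small $c_1$. By induction, $\|\partial_yU_j\|_{\rm op}\le2$ and $\|\partial_{\xi'}U_j\|_{\rm op}\le C|\eta|$ for $j<i$. The chain rule and (a) give the derivative bounds. ∎

We write $G=G_\star$. Recall that $|\det(I+P)|$ lies between two positive absolute constants when $\|P\|_*\le\frac12$.

**Lemma B.4.** *Let $y\sim p_1$.*

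*(a) There are signed measures $q_n$ with $\|\operatorname{law}(U)-\sum_{n<M}\eta^nq_n\|\le(CM\sqrt D\eta)^M$ for all $M\ge1$ and $0<\eta<1/K$. The norm of $\mathrm dq_n/\mathrm dp_1$ in $L^2(p_1)$ is bounded in terms of $K,n,D$.*

*(b) If $\eta\le\eta_0$ and $\tau\in\mathcal W$, then $\mathbb P(U\in E,\ \mathcal G)\le Cp_\tau(E)$ for every measurable $E$.*

*Proof.* Fix $(u,\xi)$, put $\rho=\rho(u,\xi)$, and let $\eta$ be complex with $|\eta|\le c_1/\rho$. By Lemma B.3, the map

$$v\mapsto-\eta^2G(u-\eta B_\star\xi+v,\ \xi)$$

is a contraction of the ball $|v|\le c_1/\rho$. Its fixed point gives a preimage $y_\eta(u,\xi)=u-\eta B_\star\xi+v$ of $u$ under the step. This preimage is holomorphic in $\eta$ and real for real $\eta$. The function

$$\Lambda_\eta(u,\xi)=\frac{p_1(y_\eta)}{p_1(u)\det\big(I+\eta^2\partial_yG(y_\eta,\xi)\big)}$$

is holomorphic and bounded by $C$. Its Taylor coefficients therefore satisfy $|\lambda_n|\le C(\rho/c_1)^n$. For every real $\eta>0$ it follows that

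$$\Big|\Lambda_\eta\mathbf 1_{\eta\rho\le c_1}-\sum_{n<M}\lambda_n\eta^n\Big|\le(C\eta\rho)^M. \tag{7}$$

Indeed, if $\eta\rho\le c_1/2$ we sum a geometric series. Otherwise each of the $M+1$ terms is at most $C(2\eta\rho/c_1)^M$.

Now let $\eta$ be real and change variables for each fixed $\xi$. The law of $U$ restricted to the event

$$\mathcal A=\{\eta\rho(U,\xi)\le c_1,\ y=y_\eta(U,\xi)\}$$

has density $p_1(u)\,\mathbb E_\xi[\Lambda_\eta\mathbf 1_{\eta\rho\le c_1}]$.

The event $\mathcal A$ contains $\{\eta\rho(y,\xi)\le c_2\}$ for a small constant $c_2$. To see this, apply Lemma B.3 with base point $y$. It gives $\rho(U,\xi)\le C\rho(y,\xi)$ and $|\eta^2G(y,\xi)|\le c_1/\rho(U,\xi)$. Thus $-\eta^2G(y,\xi)$ is the unique fixed point above.

Consequently $\mathbb P(\mathcal A^c)\le\mathbb E(\eta\rho/c_2)^M$. Put $q_n=p_1\,\mathbb E_\xi\lambda_n$. Then (7) and Lemma B.2 prove (a).

For (b), we have $\mathcal G\subset\mathcal A$. On $\mathcal G$, Lemma B.3(a) gives $p_1(U)\le3p_\tau(U)$. Hence

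$$\mathbb P(U\in E,\ \mathcal G)\le Cp_1\big(E\cap\{p_1\le3p_\tau\}\big)\le Cp_\tau(E).\qquad∎$$

Lemmas B.3 and B.4 use neither consistency nor the lower bound on $b$. We will apply them to individual stages and to auxiliary tableaux whose constants depend only on $K$. We choose $\eta_0\rho_0$ small enough for all of these.

We also have $p_\tau\preceq p_{\tau'}$ for $\tau,\tau'\in\mathcal W$. Indeed, the two Gaussian kernels have bounded ratio on $\{|z|^2\le CdL\}$, and the complement has mass at most $e^{-L}$.

**Lemma B.5.** *For $0<\eta\le\eta_0$, $\operatorname{law}(y,\ y+\eta B_\star\xi)\preceq\operatorname{law}(y,U)$.*

*Proof.* Fix $y$ and put

$$T(\xi)=\xi+\eta b^{-2}B_\star^\top\otimes G(y,\xi),\qquad\text{so that}\qquad U=y+\eta B_\star T(\xi). \tag{8}$$

Suppose $\rho(y,\zeta)\le\rho_0$. By Lemma B.3(b) and the contraction principle, there is $v$ with $|v|\le1$ and $T(\zeta+v)=\zeta$. Moreover, $|\zeta\cdot v|\le C\eta|G|_\zeta\le C$ and $C^{-1}\le|\det\nabla T(\zeta+v)|\le C$.

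The Gaussian densities at $\zeta+v$ and $\zeta$ are therefore comparable. By change of variables, the law of $T(\xi)$ dominates a constant multiple of the standard Gaussian on $\{\rho(y,\cdot)\le\rho_0\}$. Average over $y$ and use Lemma B.2. ∎

## C PROOFS FOR THE MAIN THEOREMS

### C.1 Proof of Theorem 3.1

**Proof of Lemma 4.1.** For complex $\tau$ with positive real part, the Gaussian kernel of variance $\tau$ has $L^1$ norm $(\cos\arg\tau)^{-d/2}$. Hence $\tau\mapsto p_\tau$ is a bounded holomorphic $L^1$-valued function on $|\tau-1|\le1/(2d)$. The argument for (7) gives an expansion of $p_{1-\eta^2}$ with remainder at most $(C\sqrt d\,\eta)^M$. Subtracting it from the expansion in Lemma B.4(a) proves (3).

For compactly supported $\mu$, weak order $p$ forces $\ell_n(f)=0$ for all $f\in C_b^\infty$ and $n<2p+2$. Thus these $\ell_n$ vanish.

If $\alpha\equiv0$ and $\mu$ is not compactly supported, condition $\mu$ on growing balls. With $M=2p+2$, the conditioned laws satisfy $\|\mathcal E_\eta\|\le(CM\sqrt d\,\eta)^M$, uniformly in the radius. Their noised laws converge in TV and their scores converge locally uniformly. So their local errors converge weakly, and the bound passes to $\mu$. This again forces $\ell_n=0$ for $n<2p+2$. ∎

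**Proof of Lemma 4.2.** Put $\bar A=\sum_jA_{\star j}$ and $\gamma=(1+b^2)/2$. By Taylor expansion and integration by parts, the coefficient of $\eta^2$ in $\mathcal E_\eta(f)$ is

$$\alpha_\star(0)\,\mathbb E[y\cdot\nabla f(y)]+(\gamma(0)-\bar A(0))\,\mathbb E\operatorname{tr}\nabla^2f(y).$$

For data concentrated at a nonzero point, these two functionals of $f$ are linearly independent. Weak order one makes both coefficients zero. Cauchy's estimate then gives

$$|\alpha_\star|\le Ca\eta,\qquad|\bar A-\gamma|\le C\eta. \tag{9}$$

Set $\tau_-=1-\eta^2$, $\tau_+=1+\eta^2b^2$ and $y_i=y+\eta B_i\xi$. Then $y_\star\sim p_{\tau_+}$. We compare both $p_{\tau_-}$ and $U$ with

$$W=y_\star+\eta^2\gamma\,s_{\tau_+}(y_\star).$$

This splitting into a noising step and a probability flow step is related to those of Li & Cai (2024) and Jain & Zhang (2025).

*Step 1: from $p_{\tau_-}$ to $W$.* For $\tau\in[\tau_-,\tau_+]$ and $x\sim p_\tau$, let $W_\tau=x+\frac12(\tau-\tau_-)s_\tau(x)$. At the two endpoints its law is $p_{\tau_-}$ and $\operatorname{law}(W)$. Using $\partial_\tau p_\tau=\frac12\nabla\cdot(p_\tau s_\tau)$ and integrating by parts, we obtain

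$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E\varphi(W_\tau)=\frac{\tau-\tau_-}2\,\mathbb E\big[\nabla\varphi(W_\tau)\cdot v_\tau(x)\big],\qquad v_\tau=\partial_\tau s_\tau-\tfrac12H_\tau s_\tau .$$

Lemma B.4(b), rescaled to start at level $\tau$, gives $\operatorname{law}(W_\tau)\preceq p_\tau\preceq p_1$.

By Lemma B.2 and (6), there is an event of probability at least $1-e^{-L}$ on which $|s_\tau(x)|\le C\rho_0$ and $|v_\tau(x)|\le C\rho_0^3$. By Cauchy–Schwarz and Lemma B.1(1), its complement contributes at most $Ch_0^2d^{3/2}e^{-L/2}\|\nabla\varphi\|_\infty$ after integration in $\tau$.

Take $\tau$ uniform on $[\tau_-,\tau_+]$ and $Y=W_\tau$. Let $\Delta=C(\tau_+-\tau_-)|v_\tau(x)|$ on this event and $\Delta=0$ elsewhere. The remaining contribution is at most $h_0\mathbb E[\Delta|\nabla\varphi(Y)|]$. We have $\Delta\le Ch_0\rho_0^3\le C/\eta_0$, and

$$\mathbb E\Delta^2\le Ch_0\int_{\mathcal W}\big(d^2+\rho_0^2\,\mathbb E_{p_\tau}\|H_\tau\|_F^2\big)\,\mathrm d\tau\le C(1+J).$$

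*Step 2: variation of the score within a step.* Write $t_j=1-\eta^2c_j$ and $t_j'=1+\eta^2|B_j|^2$. Lemma B.1(3) gives

$$\mathbb E|s_{t'_j}(y_j)-s_1(y)|^2\le J\qquad(1\le j\le m+1). \tag{10}$$

By Lemma B.1(2), some $\bar\tau\in\mathcal W$ satisfies $\mathbb E_{p_{\bar\tau}}\|H_{\bar\tau}\|_F^2\le CJ/h_0$. For $j\le m$, integrate the derivative of the score along the three segments

$$(t_j',y_j)\ \to\ (\bar\tau,y_j)\ \to\ (\bar\tau,U_j)\ \to\ (t_j,U_j).$$

Each point $\lambda U_j+(1-\lambda)y_j$ is the output of a tableau of the form (1). By Lemma B.4(b), its law on $\mathcal G$ is at most $Cp_\tau$ for every $\tau\in\mathcal W$.

On $\mathcal G$, the first and third segments therefore contribute at most $Ch_0^2d^2\le C$ in mean square. The second segment has length at most $Ch_0\rho_0$, so it contributes at most $Ch_0\rho_0^2J\le CJ$. Together with (10), this gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}|s_{t_j}(U_j)-s_1(y)|^2\big]\le C(1+J). \tag{11}$$

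*Step 3: from $W$ to $U$.* We have

$$\frac{U-W}{\eta^2}=\alpha_\star y+(\bar A-\gamma)s_1(y)+\sum_jA_{\star j}\big(s_{t_j}(U_j)-s_1(y)\big)-\gamma\big(s_{\tau_+}(y_\star)-s_1(y)\big).$$

On $\mathcal G$, the whole expression has norm at most $C\rho_0$. By (9), its first two terms have norm at most $C\eta\rho_0\le C$. By (10) and (11), $\Delta=\mathbf 1_{\mathcal G}|U-W|/h_0$ satisfies the required bounds.

Take $\lambda$ uniform on $[0,1]$ and $Y=\lambda U+(1-\lambda)W$. For each $\lambda$, this is the output of a tableau with the extra stage $y_\star$. Hence $\operatorname{law}(Y)\preceq p_1$, and

$$|\mathbb E\varphi(U)-\mathbb E\varphi(W)|\le h_0\mathbb E[\Delta|\nabla\varphi(Y)|]+2e^{-L}\|\varphi\|_\infty .$$

Finally, choose between the pairs of Steps 1 and 3 with a fair coin, and double $\Delta$. ∎

**Proof of Proposition 4.3.** We use Markov's polynomial inequality: a polynomial $P$ of degree at most $L$ satisfies $\max_{[0,t]}|P'|\le(2L^2/t)\max_{[0,t]}|P|$. Let $f_\sigma(x)=\mathbb Ef(x+\sigma\zeta)$, with $\zeta$ standard Gaussian.

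*Step 1: smoothing the test function.* Let $0\le\theta\le1/K$, and add independent noise $\theta\eta\zeta$ to the output. Then

$$\mathcal E_\eta*\mathcal N(0,\theta^2\eta^2I_d)=\operatorname{law}(U+\theta\eta\zeta)-p_{1-(1-\theta^2)\eta^2}.$$

The proof of (3) applies uniformly in $\theta$ and gives coefficients $\ell_n^\theta$.

Convolution multiplies the Fourier transform at frequency $k$ by $e^{-\theta^2\eta^2|k|^2/2}$. By uniqueness of asymptotic expansions, the Fourier transform of $\ell_n^\theta$ is a polynomial in $\theta$ of degree at most $n$. Lagrange interpolation and injectivity of the Fourier transform show that the measure $\ell_n^\theta$ is itself such a polynomial.

Thus $\theta\mapsto\mathcal E_\eta(f_{\theta\eta})$ is within $e^{-L}S$ of a polynomial of degree less than $L$. By Markov's inequality, the maximum modulus of that polynomial on $[0,1/K]$ is at most twice its maximum modulus on $[1/(4KL^2),1/K]$. Hence there is $\sigma$ with

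$$\frac\eta{4KL^2}\le\sigma\le\frac\eta K,\qquad|\mathcal E_\eta(f)|\le2|\mathcal E_\eta(f_\sigma)|+3e^{-L}S. \tag{12}$$

*Step 2: using the weak order.* Keep $\sigma$ fixed and put $P(t)=\sum_{n<L}t^n\ell_n(f_\sigma)$. By Lemma 4.1, $P(t)$ is within $e^{-L}S$ of $\mathcal E_t(f_\sigma)$ on $(0,\eta_0]$, and $P$ vanishes to order $2p+2$ at zero. Taylor's theorem and $2p+2$ applications of Markov's inequality give

$$|P(\eta)|\le\chi^{2p+2}\max_{[0,\eta_0]}|P|,\qquad\chi=\frac{2L^2\eta}{\eta_0}. \tag{13}$$

Here $\chi^2=CL^6Dh\le1$. Apply Lemma 4.2 at a step size where the maximum is attained, and let $(Y,\Delta)$ be the resulting pair.

Let $g(x)=\inf_{|t|\le S}\mathbb E|f(x+\sigma\zeta)-t|$, so that $0\le g\le S$. For any constant $t$,

$$\sigma\nabla f_\sigma(x)=\mathbb E\big[\zeta\,(f(x+\sigma\zeta)-t)\big].$$

Project on a unit vector and truncate the projected Gaussian at $\sqrt L$. This gives $\sigma|\nabla f_\sigma|\le\sqrt L\,g+Ce^{-L/2}S$. Also $\|\nabla f_\sigma\|_\infty\le S/\sigma$. Combining these bounds with (12) and (13), we obtain

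$$|\mathcal E_\eta(f)|\le\mathbb E[z\,g(Y)]+CL^2h^{-1/2}e^{-L/2}S,\qquad z=\frac{2\chi^{2p+2}h_0\sqrt L\,\Delta}\sigma . \tag{14}$$

The bounds on $\Delta$ and $\sigma$, together with $\chi^4=16L^8h^2/h_0^2$, give

$$0\le z\le C\chi^{2p+1}L^{9/2}\le C(L^9Dh)^{3/2},\qquad\mathbb Ez^2\le CL^{13}\chi^{4p}\,h(1+J). \tag{15}$$

*Step 3: comparison with the noise of the solver.* Since $\sigma\le\eta b$, we can write $y+\eta B_\star\xi$ in law as $x+\sigma\zeta$, where $x=y+\sqrt{hb^2-\sigma^2}\,\zeta'$. We have $\operatorname{law}(Y)\preceq p_1\preceq\operatorname{law}(x)$. Jensen's inequality and then Lemma B.5 give

$$\begin{aligned}
\mathbb E\,\Phi(g(Y))&\le C\,\mathbb E\,\Phi\big(f(x+\sigma\zeta)-\bar f(y)\big)+Ce^{-L}S\\
&\le C_2\,\mathbb E\,\Phi\big(f(U)-\bar f(y)\big)+Ce^{-L}S .
\end{aligned}$$

By (15) and the step-size condition, $C_2z\le1$. So (4) gives $zg\le C_2^{-1}\Phi(g)+2C_2z^2$. Substitute this into (14) and use (15). ∎

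**Proof of Lemma 4.4.** For exact scores take $Q^\circ=Q$. Otherwise choose $V$ with $A=BV$ and $\|V\|_{\rm op}\le\Gamma$.

By Lemma B.4(b), $\mathbb P(U_j\in E)\le Cp_{1-hc_j}(E)+e^{-L}$. Take a Hahn decomposition of $\operatorname{law}(U_j)-2Cp_{1-hc_j}$. It gives a set $E_j$ on which $\operatorname{law}(U_j)\le2Cp_{1-hc_j}$, with $\mathbb P(U_j\notin E_j)\le2e^{-L}$. Put

$$\tilde e_j=e_j(U_j)\mathbf 1_{U_j\in E_j},\qquad\xi'=\xi-\eta V\tilde e, \tag{16}$$

where the $U_j$ are the exact-score stages driven by $\xi$.

Let $Q_y^\circ$ be the output law of the estimated-score step driven by $\xi'$. If $U_j\in E_j$ for every $j$, then the two runs agree stage by stage, since $\eta B\xi'=\eta B\xi-\eta^2A\tilde e$. This proves the TV bound.

Let $R_j\subset\mathbb R^r$ be the span of the first $j$ rows of $B$. Given $y$, the stage $U_j$ depends only on the projection of $\xi$ on $R_j\otimes\mathbb R^d$. Column $j$ of $V$ is orthogonal to $R_j$, because $A_{lj}=0$ for $l\le j$.

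In an orthonormal basis adapted to $R_1\subset\dots\subset R_m$, the map (16) thus shifts each block by a function of earlier blocks. It is a bijection that preserves Lebesgue measure. The chain rule gives

$$\mathrm{KL}\big(\operatorname{law}(\xi'\mid y)\,\|\,\mathcal N(0,I)\big)=\tfrac h2\,\mathbb E\big[|V\tilde e|^2\mid y\big].$$

Data processing and the choice of $E_j$ finish the proof. ∎

**Proof of Theorem 3.1.** Below, $\Pi$ denotes a quantity bounded by $\Theta^{C}$, with $C$ independent of $C_0$.

*Step 1: bounded test functions.* Let $|f|\le S$. Define $f_N=f$ and $f_k=\log\hat Q_ke^{f_{k+1}}$, so that $|f_k|\le S$. Put $F_k(y,u)=f_{k+1}(u)-f_k(y)$.

The function $(1+e^{F_k})/2$ has mean one under $\hat Q_k(y,\cdot)$. By (4) and the Donsker–Varadhan inequality,

$$\int\big(F_k+\Phi(F_k)\big)\,\mathrm dQ^\circ_{k,y}\le2\,\mathrm{KL}(Q^\circ_{k,y}\|\hat Q_{k,y}). \tag{17}$$

For $y\sim p_{\tau_k}$ and the exact-score output $U$, we have

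$$p_{\tau_{k+1}}(f_{k+1})-p_{\tau_k}(f_k)=\mathbb EF_k(y,U)-\mathcal E_\eta(f_{k+1}).$$

Apply Proposition 4.3 with $\bar f=f_k$, followed by Lemma 4.4 and (17), and sum over $k$. Note also that $\hat q_0(e^{f_0})=\hat q_N(e^f)$ and $p_{\tau_0}(f_0)-\log\hat q_0(e^{f_0})\le\mathrm{KL}(p_{\tau_0}\|\hat q_0)$. We obtain

$$\begin{aligned}
p_\delta(f)-\log\hat q_N(e^f)\le{}&\mathrm{KL}(p_{\tau_0}\|\hat q_0)+C\Gamma^2\epsilon_{\rm sc}^2\\
&+CL^{13}(L^6Dh)^{2p}\sum_kh(1+J_k)+\Pi L^2e^{-L/2}S .
\end{aligned} \tag{18}$$

In the original units, $J_k=\tau_k\int_{\tau_k\mathcal W}(-I'(t))\,\mathrm dt$. Each $t$ lies in at most $Ch_0/h$ of these windows. Integration by parts and $tI(t)\le d$ give

$$\sum_khJ_k\le Ch_0\int_{\delta/2}^{2\tau_0}(-tI'(t))\,\mathrm dt\le Ch_0d\,\big(1+\log(4\tau_0/\delta)\big)\le C .$$

Since $Nh\le L$, the sum in (18) is at most $CL$.

If $S\le e^{L/4}$ and $C_0$ is large, the last term of (18) is at most $h^{2p}$. The right side is then at most $\mathcal B$. Apply this to $tf$, with $|f|\le1$ and $t=2\,\mathrm{TV}(p_\delta,\hat q_N)$. Hoeffding's lemma, followed by a supremum over $f$, gives $t^2\le\mathcal B+t^2/2$. This is the TV bound.

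*Step 2: a crude lower bound on $\hat q_N$.* Impose Assumption 3. Each estimated step satisfies

$$|\hat y_{k+1}|\le(1+Ch)|\hat y_k|+Ch\mathsf M+C\sqrt{h\tau_k}\,|\xi| .$$

Since $(1+Ch)^N\le\Pi$, we have $|\hat y_{N-1}|\le\Pi$ with probability at least $\frac12$. Fix such a point $y$, and use local units for the last step.

By Lemma B.1(4), the exact-score map $T$ in (8) satisfies

$$|T(\xi)-\xi|\le\Pi+\tfrac12|\xi|,\qquad\|\nabla T(\xi)\|_{\rm op}\le(\Pi+|\xi|)^C .$$

Brouwer's theorem shows that $T$ is onto. Also $|\xi|\le2|T(\xi)|+\Pi$.

Use (16) without the indicators, taking $\xi'=\xi$ for exact scores. This map preserves Lebesgue measure, makes the two runs agree, and satisfies $|\xi'|\le\Pi(1+|\xi|)$. Let $\phi$ be the standard Gaussian density. For $\psi\ge0$, the area formula gives

$$\hat Q\psi(y)=\int\psi\big(y+\eta B_\star T(\xi)\big)\,\phi(\xi')\,\mathrm d\xi\ \ge\ \int\psi(y+\eta B_\star\zeta)\,e^{-\Pi(1+|\zeta|^2)}\,\mathrm d\zeta .$$

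Integrating out the directions orthogonal to $B_\star$ yields $\hat q_N(\mathrm dx)\ge e^{-\Pi(1+|x|^2)}\,\mathrm dx$.

*Step 3: removing boundedness.* Let $\mathsf r=\log(p_\delta/\hat q_N^{\rm ac})$, where $\hat q_N^{\rm ac}$ is the density of the absolutely continuous part of $\hat q_N$. Step 2 gives $\mathsf r(x)\le\Pi(1+|x|^2)$. Hence $\mathbb E_{p_\delta}\mathsf r_+^2\le\Pi$.

Let $S=e^{L/4}$, and let $f$ be $\mathsf r$ clipped to $[-S,S]$. Set $f=-S$ on a null set that carries the singular part of $\hat q_N$. Then $\hat q_N(e^f)\le1+e^{-S}$, so

$$\mathrm{KL}(p_\delta\|\hat q_N)=p_\delta(\mathsf r)\le p_\delta(f)-\log\hat q_N(e^f)+e^{-S}+\Pi/S .$$

For large $C_0$, the last two terms are at most $h^{2p}$. Step 1 completes the proof, after enlarging $C$. ∎

### C.2 Proof of Theorem 3.2

In this proof, constants may depend on $d,\mu,\tau_0$ and $f$. We use the original units and write $\ell_n^\tau$ for the coefficients at level $\tau$.

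Let $n$ be the least index such that $\ell_n^\tau\ne0$ for some compactly supported $\mu$ and some $\tau$. By (3) and the hypothesis, $n\le2p+2$. Fix such a $\mu$, call the level $\tau_0$, and choose $f\in C_b^\infty$ with $\ell_n^{\tau_0}(f)=1$.

For $\tau\in[\tau_0/2,\tau_0]$, (3) gives $\mathcal E^\tau_\eta=\eta^n\ell_n^\tau+O(\eta^{n+1})$, uniformly in total variation norm. The function $\tau\mapsto\ell_n^\tau(f)$ is continuous, because it is a uniform limit of the continuous functions $\eta^{-n}\mathcal E_\eta^\tau(f)$.

Also $\int(1+|y|)\,\mathrm d|\ell_n^\tau|\le C$. For the solver's part of $\ell_n^\tau$, this follows from Lemma B.4(a). The remaining part is the convolution of $\mu$ with a derivative of a Gaussian.

Put $f_k=Q_k\cdots Q_{N-1}f$ and $f_N=f$. By Lemma B.1(4), each step adds a centered Gaussian of variance $O(h)$ and a term bounded by $Ch(1+|y|+|\xi|)$. Gronwall's inequality gives

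$$|f_k(y)-f(y)|\le C\sqrt{\tau_0-\delta}\,(1+|y|).$$

We can therefore fix $\delta<\tau_0$ so close to $\tau_0$ that $\ell_n^{\tau_k}(f_{k+1})\ge\frac12$ for all $k$ and all large $N$. Telescoping gives

$$\hat q_N(f)-p_\delta(f)=\sum_{k<N}\mathcal E_\eta^{\tau_k}(f_{k+1})\ge N\eta^n\big(\tfrac12-C\eta\big).$$

Since $\eta^2\asymp1/N$ and $n\le2p+2$, the right side is at least a constant times $N^{-p}$. This bounds TV from below, and Pinsker's inequality gives the KL bound. ∎

### C.3 Proof of Theorem 3.3

**Proof of (a).** We first prove the following claim. For each $i$ we have $\mathbf B_i\ne0$, and there are vectors $v_j$, depending only on $\mathbf A,\mathbf B$ and $i$, with this property. For all measurable estimates, the map

$$\mathcal T(\xi)=\xi+\sum_{j<i}v_j\otimes\hat s_j(U_j) \tag{19}$$

is a bijection that preserves Lebesgue measure, and $U_i=\mathbf B_i\mathcal T(\xi)$.

We eliminate queries one at a time. Start with $\mathcal S=\{1,\dots,i\}$ and $\xi'=\xi$, and maintain the equations

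$$U_l=\sum_{j\in\mathcal S,\ j<l}\mathbf A_{lj}\hat s_j(U_j)+\mathbf B_l\xi'\qquad(l\in\mathcal S). \tag{20}$$

Let $\mathcal K$ be the space of vectors $\omega$ supported on $\mathcal S$ with $\omega^\top\mathbf B=0$.

Suppose that some $\omega\in\mathcal K$ has $\omega_i\ne0$. Then for some $j\in\mathcal S\setminus\{i\}$, the functional $\omega\mapsto(\omega^\top\mathbf A)_j$ vanishes on all of $\mathcal K$. Otherwise, a point of $\mathcal K$ outside finitely many proper subspaces would be a resonance. By duality, there is $v$ with $\mathbf B_lv=\mathbf A_{lj}$ for all $l\in\mathcal S$.

These numbers vanish for $l\le j$. So by (20), $U_j$ is invariant under translations of $\xi'$ along $v\otimes\mathbb R^d$. The map $\xi'\mapsto\xi'+v\otimes\hat s_j(U_j)$ is therefore a shear, and hence a measure-preserving bijection. Apply this shear and delete $j$ from $\mathcal S$. Equations (20) continue to hold.

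After finitely many deletions, every $\omega\in\mathcal K$ has $\omega_i=0$. By duality, there is $v$ with $\mathbf B_iv=1$ and $\mathbf B_lv=0$ for the other $l\in\mathcal S$. The final shear

$$\xi'\mapsto\xi'+v\otimes\sum_{j\in\mathcal S,\ j<i}\mathbf A_{ij}\hat s_j(U_j)$$

proves the claim.

Now take a sequence of estimates whose $L^2$ errors tend to zero. Use hats for the estimated runs and no hats for the exact run, all driven by the same $\xi$. Assume inductively that $\hat s_j(\hat U_j)\to s^{(j)}(U_j)$ in probability for $j<i$. By (19), $\hat{\mathcal T}(\xi)\to\mathcal T(\xi)$ in probability.

The maps preserve Lebesgue measure, so the densities of all these random vectors have the same finite $L^2$ norm. Convergence in law then gives weak convergence in $L^2$, and equality of norms makes it strong. By Scheffé's lemma, the laws converge in TV.

Hence $\hat U_i\to U_i$ in probability, their laws converge in TV, and $U_i$ has a density. For $i\le n$, the noised data density is positive, so $\hat s_i-s^{(i)}$ tends to zero in measure under $\operatorname{law}(U_i)$. By the TV convergence, $(\hat s_i-s^{(i)})(\hat U_i)\to0$ in probability. Continuity of $s^{(i)}$ closes the induction. The case $i=n+1$ is the assertion. ∎

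**Proof of (b).** The rounding below extends the example that Li et al. (2024) gave for a deterministic sampler.

Let $\omega$ be a resonance with last index $i$, and put $\nu=\mathbf A^\top\omega$. Then (2) gives

$$\omega_iU_i=-\sum_{j<i}\big(\omega_jU_j-\nu_j\hat s_j(U_j)\big).$$

Terms with $\nu_j=0$ vanish, by the definition of a resonance. For every other $j<i$, fix a small $t>0$ and set, coordinatewise,

$$\hat s_j(x)=\frac1{\nu_j}\Big(\omega_jx-t\Big\lfloor\frac{\omega_jx-\nu_js^{(j)}(x)}t\Big\rfloor\Big).$$

The error is at most $t\sqrt d/|\nu_j|$ everywhere, and $U_i$ lies in the lattice $S_0=(t/\omega_i)\mathbb Z^d$. If $i=n+1$, the output is already singular with respect to $p_\delta$.

Otherwise put $i_0=i$, and let $i_{l+1}$ be the least index with $\mathbf A_{i_{l+1}i_l}\ne0$. This sequence ends at $n+1$. Fix a unit vector $u$ and a large radius $\varrho$, and put $S_l=\{|x|>\varrho\}$ for $l\ge1$. For each query $i_l$, define $\hat s_{i_l}=\beta_l\varrho u$ on $S_l$, and leave it exact elsewhere. All estimates not yet specified are exact.

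We choose $\beta_0,\beta_1,\dots$ in order, independently of $\varrho$. The points before $i_{l+1}$ do not depend on $\hat s_{i_l}$. By Lemma B.1(4), all other terms in the equation for $U_{i_{l+1}}$ have total norm at most $C'(1+|\xi|+\varrho)$. The constant $C'$ may depend on $\beta_0,\dots,\beta_{l-1}$, but not on $\beta_l$ or $\varrho$. A large $\beta_l$ therefore ensures that $U_{i_l}\in S_l$ implies $U_{i_{l+1}}\in S_{l+1}$ on the event $\{1+|\xi|\le\varrho\}$.

The change on $S_0$ has zero $L^2$ cost. Each later change has squared cost at most a constant times $\int_{|x|>\varrho}(1+|x|^2)\,\mathrm dp_\tau$, where $\tau$ is the level of that query. This tends to zero as $\varrho\to\infty$.

In both cases we have obtained estimates with arbitrarily small errors. With probability arbitrarily close to one, their output lies in an open set of arbitrarily small $p_\delta$-measure.

It remains to make the estimates smooth. Treat them from last to first. Approximate $\hat s_j$ by a smooth compactly supported function in $L^2(p_\tau+\operatorname{law}(U_j))$, where $\tau$ is its level. This does not change $U_1,\dots,U_j$. The later estimates are already continuous, so the output changes by arbitrarily little in probability. Both the small errors and the concentration on the open set are preserved. ∎
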